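# Approximating the partial vertex cover problem in $l$-partite hypergraphs within $l/2+O(1/l)$

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal H=(V,\mathcal E)$ be an $l$-partite hypergraph, $l\ge2$, given together with its partition. The $k$-partial vertex cover problem asks for a smallest set of vertices meeting at least $k$ edges. For $k=|\mathcal E|$, a theorem of Lovász (1975) gives the approximation ratio $l/2$. For arbitrary $k$ and $l\ge 3$, the best published ratio that we know of is $\min\{l,\frac{e}{e-1}(\frac l2+1)\}$. We give a deterministic polynomial-time algorithm with ratio $\frac l2+\frac13$, and for fixed $l$ one with ratio $\frac l2+\frac4{27l}+O(l^{-5/4})$. Both allow weights and arbitrary degrees. Assuming the small set expansion hypothesis, we prove that it is NP-hard to achieve a constant ratio below $\frac43$ for $l=2$, or the ratio $\frac l2+\frac4{27l}-\frac8{81l^2}$ for any fixed $l\ge3$. Under this hypothesis and P $\ne$ NP, the approximation threshold is therefore exactly $\frac43$ in bipartite graphs and is $\frac l2+(\frac4{27}+o(1))\frac1l$ for large $l$. For every $l$ it is strictly larger than the threshold for covering all edges.

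**Keywords** Combinatorial optimization · Approximation algorithms · Partite hypergraphs · Partial vertex cover · Hardness of approximation

## 1 Introduction

A hypergraph $\mathcal H=(V,\mathcal E)$ is *$l$-partite* if $V$ is divided into classes $V_1,\dots,V_l$ and no edge has two vertices in one class. A *$k$-partial vertex cover* is a vertex set that meets at least $k$ edges, and we want one of minimum size. The partition is always part of the input.

If all edges have at most $l$ vertices, the problem has an $l$-approximation. El Ouali, Fohlin and Srivastav (2016) asked for ratios $\alpha l$, with $\alpha<1$ as small as possible, on significant classes of hypergraphs. They considered classes of bounded degree, and their $\alpha$ tends to $1$ as the degree grows. When all edges must be covered, the classical class on which $\alpha$ stays away from $1$ for all degrees is that of the $l$-partite hypergraphs, where $\alpha=1/2$. We study how much of this saving remains for arbitrary $k$.

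### 1.1 Previous work

Lovász (1975) showed that the vertex cover LP of an $l$-partite hypergraph can be rounded with a loss of at most $l/2$. Aharoni et al. (1996) proved that this is its integrality gap. Guruswami et al. (2015) showed that for $l\ge3$ no smaller constant ratio is possible under the unique games conjecture. A proof of that conjecture has been announced (OpenAI 2026); we do not use it.

For partial covers, the ratio $l$ is due to Bar-Yehuda (2001) and Gandhi et al. (2004). Inamdar and Varadarajan (2018) gave a general reduction from partial to full covering. Its improvement by Chekuri et al. (2019), applied to Lovász's theorem, yields $\frac e{e-1}(\frac l2+1)\approx0.79\,l+1.58$.

The Lagrangian method of Könemann et al. (2011) interpolates between a solution that covers too little and one that covers enough. It loses a *factor* $4/3$, which Mestre (2008) showed to be unavoidable for black-box uses of the method. In bipartite graphs it gives the ratio $4/3+\epsilon$, and combined directly with Lovász's rounding it would give $2l/3+\epsilon$. The bipartite problem is NP-hard (Apollonio and Simeone 2014; Caskurlu and Subramani 2013; Joret and Vetta 2015). We know of no earlier hardness result with a constant ratio above $l/2$, for any $l$.

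### 1.2 Our contribution

We replace the factor $4/3$ by the additive term $1/3$. For every $l\ge2$, Theorem 3 gives a deterministic polynomial-time algorithm with ratio $\frac l2+\frac13$. The classes are grouped into blocks of two or three, and an averaging argument shows that only one block has to pay for the interpolation.

For large $l$ the loss is much smaller. Theorem 4 gives the ratio $\frac l2+\frac4{27l}+O(l^{-5/4})$, in polynomial time for each fixed $l$. We couple Lovász's random thresholds so that a repairing step is needed as seldom as possible. We then pay for this step by moving one threshold slightly, on a short interval where the edges are densest.

Theorem 5 gives lower bounds for unweighted $l$-uniform instances, assuming the small set expansion hypothesis (SSEH). They are $\frac43-\epsilon$ for $l=2$ and $\frac l2+\frac4{27l}-\frac8{81l^2}$ for $l\ge3$. As integrality gaps they hold without any hypothesis.

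Let $\rho_l$ be the infimum of the ratios achievable in polynomial time on $l$-partite hypergraphs. If SSEH holds and P $\ne$ NP, our results give
$$\rho_2=\frac43,\qquad \frac l2<\rho_l\le\frac l2+\frac13\ \text{ for all }l\ge2,\qquad \rho_l=\frac l2+\frac4{27l}+O(l^{-5/4}).$$
We do not determine $\rho_l$ exactly for any $l\ge3$.

### 1.3 Outline of the paper

Section 2 collects notation and tools. Section 3 introduces the linear program and treats two and three classes. Sections 4 and 5 contain the two algorithms, and Sect. 6 the lower bounds. Open questions follow in Sect. 7.

## 2 Preliminaries and definitions

### 2.1 Hypergraph notions

Put $n=|V|$, $[t]=\{1,\dots,t\}$ and $t_+=\max\{t,0\}$. Our algorithms solve the weighted problem, with vertex weights $w_v>0$ and edge profits $p_E\ge0$. They allow repeated and empty edges. A set $C\subseteq V$ *hits* an edge if it meets it, and *misses* it otherwise. Let $\operatorname{cov}(C)$ be the total profit of the edges hit by $C$. We seek a set of minimum weight with $\operatorname{cov}(C)\ge k$, and denote this weight by $\mathrm{Opt}$. The largest vertex weight is $w_{\max}$.

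For $x\in\mathbb R_{\ge0}^V$ we write $w(x)=\sum_vw_vx_v$ and $x(E)=\sum_{v\in E}x_v$. We let $x_i(E)$ be the value of $x$ at the vertex of $E\cap V_i$, or $0$ if there is no such vertex. For $y\in\mathbb R^V_{\ge0}$ and thresholds $\theta_1,\dots,\theta_l>0$ put
$$S(y,\theta)=\bigcup_{i=1}^l\{v\in V_i: y_v\ge\theta_i\}.$$
This set misses $E$ exactly when $y_i(E)<\theta_i$ for all $i$. Hence
$$y(E)\ge\theta_1+\dots+\theta_l\quad\Longrightarrow\quad S(y,\theta)\text{ hits }E.\tag{1}$$

### 2.2 Rounding, concentration and hardness tools

**Lemma 1** (pipage rounding, Ageev and Sviridenko 2004) *For $u\in[0,1]^V$ let $F(u)=\sum_Ep_E\big(1-\prod_{v\in E}(1-u_v)\big)$. One can find in polynomial time a set $C$ with $\operatorname{cov}(C)\ge F(u)$ and $w(C)\le w(u)+w_{\max}$.*

*Proof* While two coordinates are fractional, consider the segment on which only these two vary and $w(u)$ is constant. On it $F$ is convex, so we can move to an endpoint without decreasing $F$. At the end, round up the remaining fractional coordinate, if there is one. ∎

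**Theorem 1** (Chernoff bounds, see Motwani and Raghavan 1995) *Let $X$ be a sum of independent random variables with values in $[0,1]$. Then $\Pr(X\le\mathbb E(X)/2)\le e^{-\mathbb E(X)/8}$, and $\Pr(X\ge3L)\le e^{-L}$ for every $L\ge\mathbb E(X)$.*

The hypothesis SSEH (Raghavendra and Steurer 2010) says that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard. Given a regular graph, decide whether some set containing a $\delta$-fraction of the vertices has edge expansion at most $\eta$, or all such sets have edge expansion at least $1-\eta$. We use it only through the hardness of Max UnCut Hypergraph Bisection.

**Theorem 2** (Manurangsi 2018) *Assume SSEH. For every $\eta>0$ it is NP-hard to distinguish between the following cases for a hypergraph.*

- *YES: The vertex set splits into two halves, each of which entirely contains at least a $(\frac12-\eta)$-fraction of the edges.*
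- *NO: Every set of at most half of the vertices entirely contains at most an $\eta$-fraction of the edges.*

## 3 The linear program and rounding for two and three classes

### 3.1 The linear program

Put $z_E=\min\{1,x(E)\}$ and $\operatorname{cov}^*(x)=\sum_Ep_Ez_E$. The usual LP relaxation is equivalent to
$$\min\{w(x):\ \operatorname{cov}^*(x)\ge k,\ x\ge0\}.\tag{LP}$$
An *$r$-rounding* is a polynomial-time algorithm which, given a weighted $l$-partite hypergraph and any rational $x\ge0$, returns a set $C$ with
$$\operatorname{cov}(C)\ge\operatorname{cov}^*(x)\qquad\text{and}\qquad w(C)\le r\,w(x)+w_{\max}.$$
The additive term is removed by a standard enumeration.

**Proposition 1** *An $r$-rounding with $r\ge4/3$ yields a polynomial-time $r$-approximation.*

*Proof* Record all feasible sets of at most three vertices. Then do the following for each set $X$ of three vertices. Remove the edges hit by $X$ and decrease $k$ accordingly. Delete $X$ and all vertices heavier than the lightest vertex of $X$. If (LP) is feasible for the remaining instance, round an optimal solution and record the union of the result with $X$. Return the lightest recorded set.

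If an optimal solution has more than three vertices, let $X$ consist of its three heaviest. The set recorded for $X$ weighs at most $w(X)+r(\mathrm{Opt}-w(X))+w(X)/3\le r\,\mathrm{Opt}$. ∎

### 3.2 Interpolation with a surplus

For $g(t)=t$, the next lemma is essentially the $4/3$ argument of Könemann et al. (2011). A larger $g$ takes advantage of edges that are hit more often than the LP requires.

**Lemma 2** *Let $g:[0,1]\to[0,1]$ be concave with $g(0)=0$ and $g(1)=1$, and put $\kappa=\max_t t(1-g(t))$. Let $S$ be a random vertex set whose possible outcomes are given as a list. Suppose that $\mu_E=\Pr(S\text{ misses }E)$ satisfies $g(\mu_E)\le1-z_E$ for all $E$. Then one can find in polynomial time a set $C$ with $\operatorname{cov}(C)\ge\operatorname{cov}^*(x)$ and*
$$w(C)\le\frac{\mathbb E(w(S))}{1-\kappa}+w_{\max}.$$

*Proof* Note that $g(t)\ge t$. Call an outcome *good* if it covers at least $\operatorname{cov}^*(x)$, and *bad* otherwise. Let $\sigma$ be the probability of a bad outcome. Since $\mathbb E(\operatorname{cov}(S))\ge\operatorname{cov}^*(x)$, we have $\sigma<1$. If $\sigma=0$ we return the lightest outcome, so let $\sigma>0$.

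For a bad outcome $S_1$ and a good outcome $S_2$ put
$$D=\operatorname{cov}^*(x)-\operatorname{cov}(S_1),\qquad H=\operatorname{cov}(S_2)-\operatorname{cov}^*(x),\qquad\tau=\frac D{D+H}.$$
Let $u$ be $1$ on $S_1$, $\tau$ on $S_2\setminus S_1$, and $0$ elsewhere. Checking each edge gives
$$F(u)\ge(1-\tau)\operatorname{cov}(S_1)+\tau\operatorname{cov}(S_2)=\operatorname{cov}^*(x).$$
Let $R$ be the least of all the numbers $w(S_2)$ and $w(S_1)+\tau w(S_2)$. By Lemma 1 it suffices to show that $\mathbb E(w(S))\ge(1-\kappa)R$.

Let $\bar w_1,\bar D$ be the means of $w(S)$ and $D$ conditioned on a bad outcome. Let $\bar w_2,\bar H$ be the means of $w(S)$ and $H$ conditioned on a good outcome. For a fixed edge $E$, let $\mu_1,\mu_2$ be the corresponding conditional probabilities of missing $E$. We claim that
$$g(\mu_E)\ge\mu_2+(\mu_1-\mu_2)g(\sigma).\tag{2}$$
Indeed, $\mu_E=\mu_2\cdot1+(\mu_1-\mu_2)\sigma+(1-\mu_1)\cdot0$. If $\mu_1\ge\mu_2$, then (2) follows from concavity. If $\mu_1<\mu_2$, it follows from $g(\mu_E)\ge\mu_E$ and $g(\sigma)\ge\sigma$.

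Multiply (2) by $p_E$, sum over the edges, and use $g(\mu_E)\le 1-z_E$. This gives $g(\sigma)\bar D\le(1-g(\sigma))\bar H$, that is, $\bar D/(\bar D+\bar H)\le1-g(\sigma)$.

Every pair $S_1,S_2$ satisfies $(R-w(S_1))(D+H)\le D\,w(S_2)$. Averaging over $S_2$ gives $R-w(S_1)\le\bar w_2D/(D+\bar H)$. The right side is concave in $D$, so averaging over $S_1$ gives $\bar w_1\ge R-(1-g(\sigma))\bar w_2$. Therefore
$$\mathbb E(w(S))=\sigma\bar w_1+(1-\sigma)\bar w_2\ge\sigma R+\big(1-\sigma-\sigma(1-g(\sigma))\big)\bar w_2.$$
The coefficient of $\bar w_2$ is at least $(1-\sigma)^2$, and $\bar w_2\ge R$. So the right side is at least $(1-\kappa)R$. ∎

### 3.3 Two and three classes

We use the following random form of Lovász's thresholds and call them the *standard thresholds*.

- For two classes, take $(\omega,1-\omega)$ with $\omega$ uniform in $(0,1)$.
- For three classes, take $\omega$ uniform in $(0,\frac12)$, and assign the numbers $\omega,\ \omega+\frac12,\ 1-2\omega$ to the classes by a uniformly random bijection.

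In both cases each threshold is uniform in $(0,1)$, and the thresholds sum to $l/2$.

**Lemma 3** *Let $l\in\{2,3\}$ and $y=\frac l2x$, and let $S=S(y,\theta)$ for the standard thresholds.*

(i) *$S$ hits every edge with $x(E)\ge1$, and $\mathbb E(w(S))\le\frac l2w(x)$.*

(ii) *The hypothesis of Lemma 2 holds with $g(t)=t$ if $l=2$, and with $g(t)=\min\{2t,\ t+\frac16,\ \frac{1+2t}3\}$ if $l=3$.*

(iii) *There is an $(\frac l2+\frac13)$-rounding.*

*Proof* (i) This follows from (1) and $\Pr(v\in S)\le y_v$.

(ii) The set $S$ has $O(n)$ possible outcomes, which are easily listed. By (i) we may assume $x(E)<1$. For $l=2$ we have $\mu_E=1-x(E)$.

Let $l=3$. Abbreviate $y_i=y_i(E)$ and put $d=\frac32-y(E)=\frac32(1-z_E)$. Suppose that $\theta_i=\omega$, $\theta_j=\omega+\frac12$ and $\theta_h=1-2\omega$. Then $E$ is missed only if
$$\max\{y_i,\,y_j-\tfrac12\}<\omega<\tfrac12(1-y_h).$$
This interval has length $\frac12(d-|y_j-y_i-\frac12|)_+$. Hence
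$$6\mu_E\le\sum_{i\ne j}\big(d-|y_j-y_i-\tfrac12|\big)_+ .$$

Put $f=(2d-1)_+$, and let $\beta_{ij}$ be the distance from $y_j-y_i$ to $\{-\frac12,\frac12\}$. Since $|t-\frac12|+|t+\frac12|\ge1$ for all $t$, the two terms belonging to the pair $\{i,j\}$ sum to at most
$$\max\{f,\ d-\beta_{ij}\}=f+(d-f-\beta_{ij})_+ .$$
The three cyclic differences sum to $0$, whereas $|\pm\frac12\pm\frac12\pm\frac12|\ge\frac12$. So $\beta_{12}+\beta_{23}+\beta_{31}\ge\frac12$.

If $d\ge1$, then $d\le f$ and $6\mu_E\le3f=6d-3$. If $d\le1$, then $0\le d-f\le\frac12$, and so $6\mu_E\le3f+2(d-f)=2d+f$. In all cases
$$\mu_E\le\max\{\tfrac d3,\ \tfrac{4d-1}6,\ d-\tfrac12\}.$$
This is equivalent to $g(\mu_E)\le\frac23d=1-z_E$.

(iii) Apply Lemma 2. For $l=2$ we have $\kappa=\frac14$, which gives the factor $\frac43$. For $l=3$,
$$\kappa=\max_t\max\{t(1-2t),\ t(\tfrac56-t),\ \tfrac23t(1-t)\}=\tfrac{25}{144},$$
which gives $\frac32\cdot\frac{144}{119}=\frac{216}{119}<\frac{11}6$. ∎

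## 4 Hypergraphs with an arbitrary number of classes

The following algorithm rounds each block of classes on its own. It then replaces the solution of a single block.

> **Algorithm 1**
>
> *Input:* a weighted $l$-partite hypergraph and a vector $x\ge0$, $x\ne0$.
>
> *Output:* a set $C$ with $\operatorname{cov}(C)\ge\operatorname{cov}^*(x)$.
>
> 1. **Blocks.** Group the classes into blocks $B_j$ of two classes each, except for one block of three if $l$ is odd. Drop the blocks on which $x$ vanishes.
> 2. **Scaling.** Put $b_j=w(x|_{B_j})/w(x)$ and $x^j=x|_{B_j}/b_j$.
> 3. **Threshold rounding.** Let $C_j\subseteq B_j$ be the lightest outcome of the random set of Lemma 3 for $x^j$. Put $C_{-j}=\bigcup_{i\ne j}C_i$.
> 4. **Repairing.** For each $j$, apply Lemma 3(iii) to $x^j$ and the edges $E\cap B_j$, where $E$ runs through the edges missed by $C_{-j}$. Call the result $C_j'$.
> 5. Among the sets $C_{-j}\cup C_j'$, return one with the largest coverage.

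**Theorem 3** *For every $l\ge2$, Algorithm 1 is an $(\frac l2+\frac13)$-rounding. Hence the weighted $k$-partial vertex cover problem in $l$-partite hypergraphs with given partition has a deterministic $(\frac l2+\frac13)$-approximation. Its running time is polynomial even if $l$ is part of the input.*

*Proof* We have $w(x^j)=w(x)$ for all $j$. By Lemma 3, each set $C_{-j}\cup C_j'$ therefore weighs at most $(\frac l2+\frac13)w(x)+w_{\max}$.

Let $c_j(E)=1$ if $C_{-j}$ hits $E$, and $c_j(E)=\min\{1,x^j(E)\}$ otherwise. Then $\operatorname{cov}(C_{-j}\cup C'_j)\ge\sum_Ep_Ec_j(E)$. Since $\sum_jb_j=1$, it suffices to prove that $\sum_jb_jc_j(E)\ge z_E$ for every edge $E$.

If $x^i(E)\ge1$ for some $i$, then $c_i(E)=1$. Also $C_i$ hits $E$, so $c_j(E)=1$ for all $j\ne i$. Otherwise $c_j(E)\ge x^j(E)$ for all $j$, and $\sum_jb_jx^j(E)=x(E)\ge z_E$. The second statement follows from Proposition 1. ∎

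## 5 Analysis for a large number of classes

**Theorem 4** *There is an absolute constant $c$ such that, for every fixed $l\ge2$, the weighted $k$-partial vertex cover problem in $l$-partite hypergraphs with given partition has a deterministic polynomial-time approximation with ratio*
$$\frac l2+\frac4{27l}+c\,l^{-5/4}.$$

By Theorem 3 we may assume that $l$ is large, and by Proposition 1 it is enough to construct a rounding. Put
$$L=\lceil l^{1/4}\rceil,\qquad\delta=\frac1L,\qquad r=\frac l2+\frac4{27l}+\frac{c_0\delta}l,\qquad y=rx.$$
The absolute constant $c_0$ is chosen in Claim 1. All constants hidden in $O(\cdot)$ are absolute, and until then they use only $l/2\le r\le l$.

We first take every vertex with $y_v\ge1$, at a cost of at most $w_vy_v$, and remove it together with its edges. So assume $y_v<1$ for all $v$.

### 5.1 Heavy and light edges

Call $E$ *heavy* if $y(E)\ge L$, and *light* otherwise. We meet the demand $\sum p_Ez_E$ separately for the two kinds. The demand of the light edges is
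$$K=\frac1r\sum_{E\text{ light}}p_E\,y(E).$$
For $t\in(0,1]$, let $G_i(t)$ be the total profit of the light edges with $y_i(E)\ge t$. Let $a_i$ be the largest $t$ with $G_i(t)\ge K$, or $0$ if there is none. A threshold $\theta_i\le a_i$ thus meets the light demand on its own. Put
$$T=\frac1K\sum_{i=1}^l\int_0^1\min\{G_i(t),K\}\,dt.$$
If $K=0$, set all $a_i$ and $T$ to $0$ instead.

Number the classes so that $a_1\ge\dots\ge a_l$. Let $q=l-2$ if $l$ is even, and $q=l-5$ if $l$ is odd. The *main pairs* are $(1,2),\dots,(q-1,q)$, and the *balancing pair* is $(q+1,q+2)$. For odd $l$, three classes remain. With $A=a_1+\dots+a_q$ we distinguish three cases and define numbers $\alpha_i$ for $i\le q$.

- **Case (a):** $K=0$ or $T\ge L^2$. Put $\alpha_i=0$.
- **Case (b):** $K>0$, $T<L^2$ and $A\ge1$. Put $\alpha_i=a_i/A$.
- **Case (c):** $K>0$, $T<L^2$ and $A<1$. Put $\alpha_i=a_i$.

### 5.2 The random thresholds and the repairing step

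Draw $I\in\{0,1,\dots,q\}$ with $\Pr(I=i)=\alpha_i$ for $i\ge1$. Given $I$, the main pairs are treated independently. The pair $(i,i+1)$ receives $(\theta_i,\theta_{i+1})=(\omega,1-\omega)$, where $\omega$ is uniform in
$$(0,\alpha_i)\ \text{ if }I=i,\qquad(1-\alpha_{i+1},1)\ \text{ if }I=i+1,\qquad(\alpha_i,1-\alpha_{i+1})\ \text{ otherwise}.$$
Unconditionally, $\omega$ is uniform in $(0,1)$. For odd $l$, the last three classes receive standard thresholds. In cases (a) and (b) so does the balancing pair, and we put $\theta'=\theta$ and $C=S(y,\theta')$.

The rest of this subsection concerns case (c).

**The repairing set.** A *cell* is a pair $(i,j)$ of integers with $j\ge1$ and $j\delta<a_i$. Its vertices are the $v\in V_i$ with $y_v\in(j\delta,(j+1)\delta]$, and its profit is that of the light edges containing such a vertex. Only classes $i\le q$ have cells, since $a_i\le1/q<\delta$ for $i>q$. Let $(i^*,j^*)$ be a cell of largest profit $P^*$. Put
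$$h=\frac{(1+\delta)(A^2/2+2\delta)}{r\delta}=O(l^{-3/4}),$$
and for $v\in V_i$ put
$$u_v=\begin{cases}(1+\delta)y_v/r&\text{if }y_v\le\min\{a_i,\delta\},\\ h&\text{if $v$ belongs to the cell }(i^*,j^*),\\0&\text{otherwise.}\end{cases}$$
Let $R$ be the set that Lemma 1 produces from $u$ and the light edges.

**The shift.** Put
$$N=\Big\lfloor\frac1{(1-A+\delta)h}\Big\rfloor,\qquad s=\frac1N .$$
Then $(1-A+\delta)h\le s\le(1-A+\delta)h+O(h^2)$. Let $\chi$ be the indicator of the event $\theta_{i^*}\in(j^*\delta-s,(j^*+1)\delta]$, and let $\pi=\mathbb E(\chi)\le\delta+s$. If there is no cell, put $\chi=\pi=P^*=0$ and omit everything that refers to $i^*$.

**The balancing pair.** Draw $\nu$ uniformly from $\{0,\dots,N-1\}$, independently of everything else. Draw $\gamma$ uniformly from $(0,\pi)$ if $\chi=1$, and from $(\pi,1)$ if $\chi=0$. Put $\gamma'=\pi-\gamma+1-\chi$ and
$$\theta_{q+1}=(\nu+\gamma)s,\qquad\theta_{q+2}=(N-1-\nu+\gamma')s.$$
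Unconditionally, $\gamma$ and $\gamma'$ are uniform in $(0,1)$, and hence so are these two thresholds. Their sum is $1+(\pi-\chi)s$.

**The cover.** For $i\in[l]$ put
$$\theta_i'=\theta_i+\frac{3\theta_i}r\,\mathbf 1\big[\theta_i\le\min\{a_i,\delta\}\big]+s\chi\,\mathbf 1[i=i^*].\t{}$$
If $\theta_i'>a_i$ for all $i\le q$, we *repair* and put $C=S(y,\theta')\cup R$. Otherwise $C=S(y,\theta')$. Among the main classes, only $I$ and $i^*$ can have $\theta_i'\neq\theta_i$.

### 5.3 Proof of Theorem 4

**Claim 1** *For a suitable absolute constant $c_0$, we always have $\sum_i\theta_i'\le r-\delta/l$.*

*Proof of Claim 1* In cases (a) and (b) the sum is $l/2$. In case (c), the balancing pair cancels the term $s\chi$. The term $3\theta_i/r$ occurs only in class $I$ and in the at most five classes after $q$. So the sum is at most $l/2+\pi s+18\delta/r$. Moreover,
$$\pi s\le\delta(1-A+\delta)h+O(h^2)=\frac{(1-A)A^2}{2r}+O(\delta/l)\le\frac4{27l}+O(\delta/l),$$
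because $(1-A)A^2\le4/27$ and $2r\ge l$. ∎

**Claim 2** *There is a random variable $W\ge0$ with $w(C)\le W+w_{\max}$ and $\mathbb E(W)\le w(y)$.*

*Proof of Claim 2* Write $S=S(y,\theta')$. Each $\theta_i$ is uniform and $\theta_i'\ge\theta_i$, so $\Pr(v\in S)\le y_v$ for all $v$. In cases (a) and (b), take $W=w(S)$.

In case (c), take $W=w(S)+w(u)\mathbf 1[\text{repair}]$. If $I=i\ge1$, then $\theta_i\le a_i$, and a repair requires $\theta_i>a_i-3a_i/r-s\mathbf 1[i=i^*]$. Hence
$$\Pr(\text{repair})\le1-A+3/r+s\le1-A+\delta.$$
It remains to check that $\Pr(v\in S)+u_v\Pr(\text{repair})\le y_v$ whenever $u_v>0$.

- If $v\in V_i$ and $y_v\le\min\{a_i,\delta\}$, then $\Pr(v\in S)\le y_v/(1+3/r)\le y_v-u_v$.
- If $v$ belongs to the cell $(i^*,j^*)$, then $\theta'_{i^*}\le y_v$ implies $\theta_{i^*}\le y_v-s$. Thus $\Pr(v\in S)\le y_v-s\le y_v-(1-A+\delta)h$. ∎

**Claim 3** *With probability at least $1-l^3e^{10-L}$, the set $C$ meets the demand of the heavy edges.*

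*Proof of Claim 3* Let $E$ be heavy and condition on $I$. Consider a main pair $(i,i+1)$ that contains neither $I$ nor $i^*$. Write $\bar y=y_i(E)+y_{i+1}(E)$ and $\bar\alpha=\alpha_i+\alpha_{i+1}$. The vertices chosen in these two classes miss $E$ with probability at most
$$\min\Big\{1,\frac{(1-\bar y)_+}{1-\bar\alpha}\Big\}\le e^{\bar\alpha-\bar y}.$$
These pairs are conditionally independent and contain all but at most nine classes. Since $\sum_i\alpha_i\le1$, we obtain $\Pr(C\text{ misses }E)\le e^{10-L}$.

If $y(E)\ge r-\delta/l$, then $E$ is always hit, by (1) and Claim 1. Otherwise $1-z_E\ge\delta/(lr)\ge l^{-3}$. So the expected missed heavy profit is at most $l^3e^{10-L}\sum_{E\text{ heavy}}p_E(1-z_E)$. Markov's inequality finishes the proof. ∎

**Claim 4** *With probability at least $1-e^{-L^2/24}-re^{-L}$, the set $C$ hits light edges of total profit at least $K$.*

*Proof of Claim 4* We may assume $K>0$.

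*Case (a).* Each class contributes at most $1$ to $T$. From every main pair select the class with the larger contribution. The selected thresholds are independent and uniform. Let $Y$ be the sum of $\min\{G_i(\theta_i),K\}/K$ over the selected classes. Then $\mathbb E(Y)\ge(L^2-5)/2\ge L^2/3$. By Theorem 1, $Y\ge L^2/6$ except with probability $e^{-L^2/24}$.

For a light edge $E$, let $M_E$ be the number of selected classes $i$ with $\theta_i\le y_i(E)$. Then $KY\le\sum_{E\text{ light}}p_EM_E$. Condition on one selected class hitting $E$, apply Theorem 1 to the others, and sum over that class. This gives
$$\mathbb E\big(M_E\,\mathbf 1[M_E>3L+1]\big)\le y(E)e^{-L}.$$
Recall that $\sum_{E\text{ light}}p_Ey(E)=rK$. So, except with probability $re^{-L}$, the edges with $M_E>3L+1$ contribute at most $K$ to $\sum p_EM_E$. If neither exception occurs, the light profit that is hit is at least $K(Y-1)/(3L+1)\ge K$.

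*Case (b).* Here $I\ge1$ and $\theta_I\le a_I$, so the demand is always met.

*Case (c).* If there is no repair, then $\theta_i'\le a_i$ for some $i$, and the demand is met. We show that $R$ alone meets it as well. In the following sums $E$ ranges over the light edges.

The light edges with $y_i(E)>a_i$ have total profit less than $K$. Therefore
$$\sum_i\ \sum_{y_i(E)>a_i}p_Ey_i(E)\le\sum_i\int_0^1\min\{G_i(t),K\}\,dt=TK.$$
By the choice of $P^*$,
$$\sum_i\ \sum_{\delta<y_i(E)\le a_i}p_Ey_i(E)\le P^*\sum_{\text{cells }(i,j)}(j+1)\delta\le P^*\sum_{i\le q}\frac{a_i^2+3a_i\delta}{2\delta}\le\frac{r\,hP^*}{1+\delta}.$$
The terms with $y_i(E)\le\min\{a_i,\delta\}$ are matched by the first line in the definition of $u$. Together these facts give
$$\sum_Ep_Eu(E)\ge\frac{1+\delta}r(rK-TK)\ge(1+\delta)\big(1-O(l^{-1/2})\big)K.$$
A light edge has $u(E)\le2L/r+h=O(l^{-3/4})$, and $1-\prod_{v\in E}(1-u_v)\ge u(E)(1-u(E))$. Since $\delta$ has order $l^{-1/4}$, we get $F(u)\ge K$ on the light edges. Lemma 1 gives the assertion. ∎

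By Claims 3 and 4, $\operatorname{cov}(C)\ge\operatorname{cov}^*(x)$ except with probability $e^{-\Omega(l^{1/4})}$. In the exceptional event we use the output of Algorithm 1 instead, which weighs at most $l\,w(x)+w_{\max}$. By Claim 2, the resulting set has expected weight at most
$$\big(r+l\,e^{-\Omega(l^{1/4})}\big)w(x)+w_{\max}.$$

Finally, $R$ does not depend on the random choices, and there are at most $(n+1)^l$ sets of the form $S(y,\theta')$. We try each of them with and without $R$, as well as the output of Algorithm 1. The lightest candidate with sufficient coverage weighs no more than the above expectation. This proves Theorem 4. ∎

## 6 Lower bounds

**Theorem 5** *Assume SSEH. The unweighted $k$-partial vertex cover problem is NP-hard to approximate*

(i) *within any constant below $4/3$, in simple bipartite graphs;*

(ii) *within $\frac l2+\frac4{27l}-\frac8{81l^2}$, in simple $l$-uniform $l$-partite hypergraphs with given partition, for every fixed $l\ge3$.*

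*Without any hypothesis, (LP) has at least these integrality gaps, on instances with arbitrarily large optimum.*

We turn finite gap examples into hard instances, in the spirit of Kumar et al. (2011). Here the constraint on the number of covered edges is global, so the reduction must force one choice of thresholds throughout the instance. This is what Theorem 2 is used for. Obtaining labels from the coordinate symmetries of a graph power follows an idea of Raghavendra and Steurer (2010).

### 6.1 From templates to hardness

A *template* consists of an integer $Q\ge2$ and integers $n_{ij}\ge m_{ij}\ge0$, for $i\in[l]$ and $j\in[Q]$. Put
$$\Lambda=\sum_{i,j}\frac{n_{ij}\,j}Q,\qquad K=\sum_{i,j}\frac{m_{ij}\,j}Q,\qquad\Gamma=\min_t\Big[\sum_i\sum_{j>t_i}n_{ij}+\Big(K-\sum_i\sum_{j>t_i}m_{ij}\Big)_+\Big].$$
The minimum runs over all integers $t_1,\dots,t_l\ge0$ with $\sum_it_i<Q$.

**Lemma 4** *Fix a template with $\Lambda>0$ and a constant $\rho<\Gamma/\Lambda$. Under SSEH, the ratio $\rho$ is NP-hard to achieve on unweighted simple $l$-uniform $l$-partite hypergraphs. Without any hypothesis, (LP) has gap greater than $\rho$ on such hypergraphs, with arbitrarily large optimum.*

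*Proof* Extend the template by $n_{i0}=\lceil\Gamma\rceil+1$ and $m_{i0}=0$, and let $\bar n$ be the sum of all $n_{ij}$. Choose a large multiple $N$ of $Q$, and then a small $\eta>0$, such that
$$\xi=lN\eta<1\qquad\text{and}\qquad\zeta=2N\eta+N2^{-N/2}$$
satisfy $\Gamma-2\xi\bar n>\rho(\Lambda+\zeta\bar n)$.

**The graph.** Take an instance of Theorem 2, and let $U$ be its set of edges. Write $a\sim a'$ if two of them intersect.

- In the YES case there are disjoint sets $U_0,U_1\subseteq U$ of equal density at least $\frac12-\eta$, with no related pair between them.
- In the NO case any two subsets of $U$ of density greater than $\eta$ contain a related pair, since each covers more than half of the underlying vertices.

Extend $\sim$ to $U^N$ by requiring it in every coordinate.

In the NO case, every $X\subseteq U^N$ of density greater than $N\eta$ has a neighbourhood of density at least $1-N\eta$. For $N=1$ this is the property just stated. For $N>1$, more than an $\eta$-fraction of the first coordinates have a fibre in $X$ of density greater than $(N-1)\eta$. At least a $(1-\eta)$-fraction of $U$ is related to one of them. Over each such element, the neighbourhood of $X$ has a fibre of density at least $1-(N-1)\eta$, by induction. The assertion follows.

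**The instance.** Let $\sigma$ be the cyclic shift of the $N$ coordinates. Let $M$ be a multiple of $Q$ larger than $\bar n|U|^N/\xi^2$, and put $Z=M|U|^N$. For $0\le j\le Q$ and $a\in U^N$, the class $V_i$ contains a *group* $(i,j,a)$ of $n_{ij}M$ vertices. We say that these vertices have *type* $(i,j)$. There are two kinds of edges.

- *Hard edges.* Let $j_1+\dots+j_l\ge Q$ and $s_i=j_1+\dots+j_{i-1}$. Let $a_1,\dots,a_l\in U^N$ satisfy $a_i\sim\sigma^{-s_i}a_1$ for all $i\ge2$. Then every choice of one vertex from each group $(i,j_i,a_i)$ is an edge.
- *Soft edges.* In each group $(i,j,a)$, exactly $m_{ij}M$ vertices own one further edge each. Such an edge consists of its owner and a new private vertex in every other class.

Let $k$ be the number of hard edges plus $KZ$. With the least admissible $M$, the instance has polynomial size.

**The YES case.** Each $a\in(U_0\cup U_1)^N$ has a pattern in $\{0,1\}^N$. Choose a representative in every shift orbit of $N$ distinct patterns. If the pattern of $a$ is the $s$-th shift of a representative, put $\phi(a)=s\bmod Q$. For all other $a\in U^N$ put $\phi(a)=*$.

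At most $N2^{N/2}$ patterns have a shorter orbit, so the label $*$ has density at most $\zeta$. Whenever the labels involved are not $*$, we have $\phi(\sigma a)=\phi(a)+1$ modulo $Q$, and $a\sim a'$ implies $\phi(a)=\phi(a')$. In particular, the $Q$ other labels have equal density.

Take the group $(i,j,a)$ if $\phi(a)\in\{*,0,\dots,j-1\}$. This takes a fraction between $j/Q$ and $j/Q+\zeta$ of the groups of type $(i,j)$. So it uses at most $(\Lambda+\zeta\bar n)Z$ vertices and hits at least $KZ$ soft edges.

Consider a hard edge. If some $\phi(a_i)$ is $*$, the edge is hit. Otherwise $s_i\le\phi(a_1)<s_i+j_i$ for some $i$. Then $\phi(a_i)=\phi(a_1)-s_i<j_i$, and again the edge is hit. Hence $\mathrm{Opt}\le(\Lambda+\zeta\bar n)Z$.

**The NO case.** Let $C$ be a $k$-partial vertex cover. We may replace each private vertex in $C$ by the owner of its edge. Then $C$ contains at least $KZ$ owners and misses at most $\bar nZ$ edges. Call a group *open* if at least $\xi M$ of its vertices lie outside $C$. Call a type *open* if more than a $\xi$-fraction of its groups are open.

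Suppose that the types $(i,j_i)$, $i\in[l]$, are open and that $\sum_ij_i\ge Q$. Let $X_i\subseteq U^N$ index their open groups. For each $i\ge2$, all but an $N\eta$-fraction of the $a\in U^N$ have $\sigma^{-s_i}a$ related to a member of $X_i$. Since $X_1$ has density greater than $lN\eta$, some $a_1\in X_1$ has this property for all $i\ge2$. We obtain $l$ open groups joined by hard edges. So $C$ misses at least $(\xi M)^l>\bar nZ$ edges, a contradiction.

Let $C'$ be $C$ together with all vertices whose type is not open. A type $(i,j)$ that is not open has at most $2\xi n_{ij}Z$ vertices outside $C$. So $|C'|\le|C|+2\xi\bar nZ$.

If some type $(i,0)$ is not open, then $|C'|\ge\Gamma Z$. Otherwise let $t_i$ be the largest $j$ for which $(i,j)$ is open. We have just shown that $\sum_it_i<Q$. The set $C'$ contains all vertices of the types with $j>t_i$. It also contains at least $(K-\sum_i\sum_{j>t_i}m_{ij})_+Z$ owners of other types. Again $|C'|\ge\Gamma Z$. Hence $\mathrm{Opt}\ge(\Gamma-2\xi\bar n)Z$, which proves the hardness statement.

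**The integrality gap.** Let $U$ be a single element related to itself, and let $M$ be arbitrarily large. The analysis of the NO case applies. On the other hand, the vector that is $j/Q$ on type $(i,j)$ and $0$ on private vertices is feasible for (LP), and it has value $\Lambda Z$. ∎

### 6.2 Proof of Theorem 5

Entries of a template that are not mentioned are zero.

(i) Take $Q=2$, $n_{11}=m_{11}=2$ and $n_{21}=1$. Then $\Lambda=\frac32$ and $K=1$. The choices $t=(0,0)$, $(0,1)$ and $(1,0)$ have values $3$, $2$ and $2$. So $\Gamma/\Lambda=\frac43$.

(ii) We modify the layered gap example of Aharoni et al. (1996) in one class. Put $b=2/l$, let $Q$ be a large multiple of $9l^2$, and define the integers
$$B=bQ,\qquad J=\tfrac23bQ,\qquad D=\tfrac29b^2Q=\frac{J^2}{2Q}.$$
Note that $J\le B-D$. The template is as follows.

- For $i\ge2$, let $n_{ij}=1$ for $1\le j\le B$.
- Let $n_{1j}=1$ for $1\le j\le B-D$, and then add $D$ to $n_{1J}$.
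- Let $m_{1j}=1$ for $1\le j\le J$.

Then $K=J(J+1)/(2Q)\ge D$.

In the expression for $\Gamma$, each class $i\ge2$ contributes at least $B-t_i$. If $t_1<J$, the first class contributes $B-t_1$. If $t_1\ge J$, it contributes at least $B-D-t_1$, and the last term equals $K\ge D$. Therefore $\Gamma\ge lB-Q=Q$.

As $Q\to\infty$,
$$\frac\Lambda Q\ \to\ (l-1)\frac{b^2}2+\frac12\Big(b-\frac{2b^2}9\Big)^2+\frac{2b^2}9\cdot\frac{2b}3=b\Big(1-\frac{2b^2}{27}+\frac{2b^3}{81}\Big).$$
Since $1/(1-t)>1+t$ for $0<t<1$, a large $Q$ gives
$$\frac\Gamma\Lambda>\frac1b\Big(1+\frac{2b^2}{27}-\frac{2b^3}{81}\Big)=\frac l2+\frac4{27l}-\frac8{81l^2}.$$
Both parts now follow from Lemma 4. ∎

## 7 Further work

The exact threshold for fixed $l\ge3$ remains open. Already for $l=3$, our bounds leave an interval from about $1.538$ to $216/119\approx1.815$. We would also like to know whether Theorem 5 holds without SSEH. Finally, Lemma 2 and Algorithm 1 use little about the classes, and they may give additive losses for other covering problems whose vertices split into blocks with a good LP rounding.
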